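\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{The Emergence of Leagues and the Decay of Cycles under Noisy Training in the Population Lotto Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
It has been proposed that non-transitive cycles are rare in human competition because competitors train against their weaknesses. The Population Lotto Game was introduced to test this idea, but its Nash equilibria allow cycles. We prove that the idea is correct in a dynamic version of the game. Finitely many groups, starting from any smooth compactly supported strategies, follow the gradient of their winning probability with noise $\eps$, and each controls its spending through a slowly adjusted price. For every constant $\eps\in(0,1]$ the strategies converge, and the limit meets the budgets and is a hierarchy: the richer of two groups does better against every opponent. If instead the noise tends to zero, at any rate, the aggregate distribution and the leagues converge to those of the Nash equilibrium. With prices held fixed we find two time scales. Leagues form, up to an error $O(\sqrt\eps)$, in a time that does not depend on $\eps$, while cycles inside a league last for a time of order $1/\eps$.

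\section{Introduction}

Rankings work surprisingly well in sport. Almost any game leaves room for a cycle in which $A$ tends to beat $B$, $B$ tends to beat $C$ and $C$ tends to beat $A$. Yet, with a few exceptions, the search for such cycles in match data has added little to a single rating (see \cite{CJ} and the discussion in \cite{AYN}).

Artiglio, Youkhana and Nishimura \cite{AYN} suggested an explanation: serious competitors work on their weaknesses, and this training wears the cycles away. To examine it they introduced the Population Lotto Game, in which each player chooses a distribution of performances whose mean is her budget and then meets a random opponent. They showed that a Nash equilibrium sorts the players into leagues, with certain victory for the higher league. They also showed that an equilibrium can contain cycles inside a league. Equilibrium analysis therefore cannot settle their hypothesis, which concerns a process. There is also reason to doubt that a natural process would come to rest. The game is constant-sum, and they observe that best responses lead away from equilibrium.

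In this paper we follow such a process. Each player improves a skill when the extra wins are worth more than the price she puts on her resources, and lets it decline otherwise. She does so with some noise, and she slowly raises her price when she overspends. She has no foresight, and her strategy is not averaged over the past. We assume throughout that there are finitely many groups and that the initial strategies are smooth and compactly supported. They need not be near equilibrium and may contain any pattern of cycles.

Our main result, Theorem~\ref{thm:main}, is that this training converges to a hierarchy. At any constant noise $\eps\in(0,1]$, the strategies tend to a unique limit that meets all budgets. If the budgets are distinct, then after a finite time the outcomes are strongly stochastically transitive and remain so. If the noise tends to zero, however quickly, the population converges to the league structure of the Nash equilibrium. In that case we obtain the individual budgets only as time averages, for power-law rates of price adjustment.

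For fixed prices and constant noise we also determine how fast the structure appears. Leagues form by an explicit time that is independent of the noise (Theorem~\ref{thm:leagues}). Inside a league, head-to-head records barely change before a time of order $1/\eps$, and then even out (Theorem~\ref{thm:cycles}). The two layers found in \cite{AYN}, rigid leagues and possible cycles within them, thus correspond to two time scales.

Section 3 reviews earlier work, section 4 defines the training process and section 5 describes its rest points. Section 6 shows how leagues form, and section 7 proves convergence. Section 8 measures the lifetime of cycles, and section 9 lists open questions. Two a priori estimates are proved in the appendix.

\section{Related Work}

The two-player General Lotto game goes back to Bell and Cover \cite{BC}; see also \cite{Hart}, and \cite{LNSWZ} for a winner-take-all multiplayer version. The statics of the population game are well understood. Besides \cite{AYN}, Feng and Hobson \cite{FH} solved a gambling contest with random initial wealth that has the same aggregate equilibrium. The uniqueness of the aggregate, conjectured in \cite{AYN}, can be read off from their work, and we claim no credit for it.

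Our training rule is the noisy directional learning of Anderson, Goeree and Holt \cite{AGH04}, who proved its stability in potential games. Its rest points are logit equilibria, which they had computed for all-pay auctions \cite{AGH98}. Friedman and Ostrov \cite{FO08,FO13} studied noiseless gradient dynamics in population games and showed that rank-dependent payoffs lead to equations of Burgers type and to shock waves. Controlling a budget through an adaptive price is known as pacing \cite{BG}, and separating its time scale from that of the strategies is a device of Borkar \cite{Borkar}.

In zero-sum games, simple learning often fails to converge \cite{MPP}. With fixed prices our rule is a form of mean-field Langevin descent--ascent, whose global convergence was posed as a problem by Wang and Chizat \cite{WC24}. It was recently shown to fail in general \cite{MP}. Convergence is known near equilibrium \cite{SSMC,WC26}, and globally for flows that are monotone in Wasserstein space \cite{CHMR}. These results do not apply here. The Lotto payoff is discontinuous, and a player faces a non-concave problem whenever the population density increases somewhere. We will show that training removes this non-concavity by itself, after which a contraction argument of the kind used in \cite{CHMR,SSMC} can finish the proof.

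Our tools come from conservation laws. Without noise our equations have the structure studied by Temple \cite{Temple} and Serre \cite{Serre}, and convergence to a shock in finite time is familiar for a single equation \cite{Liu}. We use stochastic backward characteristics as in \cite{CI}, a Sturm-type count of sign changes as in \cite{Matano}, and an identity of Boole \cite{Boole}. We know of no earlier convergence theorem for training in the Population Lotto Game.

\section{Training in the Population Lotto Game}

We work with the discretized populations of \cite{AYN}. There are $n$ groups, and group $i$ makes up a fraction $k_i>0$ of an infinite population and has budget $b_i>0$. Budgets need not be distinct, so groups can also record differences in style. The strategy of group $i$ is a probability density $f_i$ on $[0,\infty)$, with distribution function $F_i$ and mean $m_i$. Group $i$ beats group $j$ with probability $H(f_i,f_j)=\int F_jf_i\,dx$. Writing
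\[
g=\sum_i k_if_i,\qquad G=\sum_i k_iF_i,
\]
its payoff is $\int Gf_i\,dx$. A profile is a Nash equilibrium if, for each $i$, $m_i=b_i$ and no distribution with mean $b_i$ earns more against $G$. Since every match has one winner, any two aggregates satisfy
\begin{equation}\label{eq:zerosum}
\int G g^*\,dx+\int G^*g\,dx=1,\qquad\text{and so}\qquad \int (G-G^*)(g-g^*)\,dx=0 .
\end{equation}

Think of $f_i$ as a die with a continuum of faces, each representing a skill. Raising a face located at $x$ gains wins at the rate $g(x)$, the density of opponents who only just beat it. If the player values her resources at a price $\lambda_i$, the net gain is $g(x)-\lambda_i$. We let each face follow this gradient with noise:
\begin{equation}\label{eq:sde}
dX=\big(g(X,t)-\lambda_i(t)\big)\,dt+\sqrt{2\eps(t)}\,dB,\qquad\text{reflected at }0 .
\end{equation}
In terms of the strategies, this is the system
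\begin{equation}\label{eq:train}
\partial_tF_i+(g-\lambda_i)\,\partial_xF_i=\eps\,\partial_x^2F_i,\qquad F_i(0,t)=0 .
\end{equation}
We always assume that the initial densities are smooth with compact support in $(0,r_0)$, that $\eps(t)\in(0,1]$ is smooth, and that the prices are $C^1$, have bounded derivatives and lie in an interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$. Prices may be prescribed, or they may respond to spending as follows.

\begin{definition}[Pacing]
Choose $0<\lambda_-<\min_i k_i/(8b_i)$ and $\lambda_+>\max_i 2/b_i$. Let $\sigma:\mathbb{R}\to(\lambda_-,\lambda_+)$ be a smooth increasing bijection with bounded derivative, and let $\eta(t)>0$ be smooth with $\eta\to0$ and $\int_0^\infty\eta=\infty$. Prices are paced if, from any initial values $y_i(0)$,
\[
\lambda_i=\sigma(y_i),\qquad y_i'=\eta(t)\,\big(m_i(t)-b_i\big).
\]
\end{definition}

In both cases \eqref{eq:train} has a unique classical solution for all time, as we explain in the appendix.

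\section{Nash Equilibria and Noisy Equilibria}

We first describe the states that training will approach. Given prices $\lambda$, let $\ell_1>\dots>\ell_q$ be their distinct values and put $\ell_{q+1}=0$. Call the groups with price $\ell_a$ class $a$, and let $K_a$ be their total size. Set $x_0=0$ and $x_a=x_{a-1}+K_a/\ell_a$.

\begin{definition}[$\eps$-equilibrium]
For $\eps>0$, a profile is an $\eps$-equilibrium at prices $\lambda$ if each $f_i$ is proportional to $e^{(G(x)-\lambda_ix)/\eps}$. It is a $0$-equilibrium if, for every $a$,
\[
\sum_{i\in\text{class }a}k_if_i=\ell_a\mathbf{1}_{[x_{a-1},x_a]} .
\]
\end{definition}

For $\eps>0$ these are stationary solutions of \eqref{eq:train}. In a $0$-equilibrium, $G$ is concave and $[x_{a-1},x_a]$ is exactly the set on which $G(x)-\ell_ax$ is maximal. A $0$-equilibrium is therefore a Nash equilibrium for the budgets $m_i$, and its classes are its leagues. Conversely, by \cite{AYN}, in a Nash equilibrium $g$ is non-increasing and is constant on the convex hull of each support, so every Nash equilibrium has this form.

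The next lemma says that, on average, a higher price means lower spending.

\begin{lemma}\label{lem:mono}
Fix $\eps\ge0$, and let $f$ and $f^*$ be $\eps$-equilibria at prices $\lambda$ and $\lambda^*$. Then
\[
S:=\sum_ik_i(\lambda_i-\lambda_i^*)(m_i-m_i^*)\le0 .
\]
Equality forces $\lambda=\lambda^*$ and $G=G^*$, and if $\eps>0$ it forces $f=f^*$.
\end{lemma}
\begin{proof}
By \eqref{eq:zerosum},
\[
-S=\sum_ik_i\int(G-\lambda_ix)(f_i-f_i^*)\,dx+\sum_ik_i\int(G^*-\lambda_i^*x)(f_i^*-f_i)\,dx .
\]
For $\eps>0$ this equals $\eps\sum_ik_i\int(f_i-f_i^*)(\log f_i-\log f_i^*)\,dx$. It is non-negative and vanishes only if $f=f^*$, which gives $G=G^*$ and $\lambda=\lambda^*$.

For $\eps=0$ every integral is non-negative. If all vanish, each $f_i^*$ lies in the league interval of $f_i$, so $G^*=G$ at the corners of $G$. By symmetry they also agree at the corners of $G^*$. Both are piecewise linear, so $G=G^*$, and $\lambda_i=g=g^*=\lambda_i^*$ almost everywhere on $\{f_i>0\}$.
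\end{proof}

\begin{lemma}\label{lem:gibbs}
For $\eps\in(0,1]$ and any positive prices there is a unique $\eps$-equilibrium, and its means are continuous in $\lambda$. It satisfies
\[
G''<0,\qquad g\le\max_i\lambda_i,\qquad 1-G(x)\le e^{1-x\min_i\lambda_i},\qquad k_i/8\le\lambda_im_i\le2 .
\]
\end{lemma}
\begin{proof}
Send a continuous distribution function $G$ to the aggregate of the densities proportional to $e^{(G-\lambda_ix)/\eps}$. These densities are at most $e^{1/\eps}(\lambda_i/\eps)e^{-\lambda_ix/\eps}$, so the map is continuous and compact in the uniform norm. Schauder's theorem gives a fixed point. It is unique by Lemma~\ref{lem:mono}, and continuity in $\lambda$ follows from uniqueness and the same bound.

The derivative of $e^{-G/\eps}$ is a negative combination of the functions $e^{-\lambda_ix/\eps}$. Hence
\[
1-G=\eps\log\Big(1+\sum_ic_ie^{-\lambda_ix/\eps}\Big),\qquad c_i>0,\quad 1+\sum_ic_i=e^{1/\eps}.
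\]
This gives $G''<0$ and the tail bound. Next, $\eps f_i'=(g-\lambda_i)f_i$. Summing gives $g^2-\sum_ik_i\lambda_if_i=\eps g'<0$, so $g\le\max_i\lambda_i$. Integrating against $x$ and using $xg\le G\le1$ gives $\lambda_im_i=\eps+\int xgf_i\le2$. Integrating against $1$ gives $\lambda_i\ge\int gf_i\ge k_i\int f_i^2\ge k_i/(8m_i)$, because $f_i$ has mass at least $1/2$ on $[0,2m_i]$.
\end{proof}

\begin{theorem}\label{thm:static}
For each $\eps\in[0,1]$, exactly one price vector $\lambda^\eps$ admits an $\eps$-equilibrium with means $b$, and $k_i/(8b_i)\le\lambda_i^\eps\le2/b_i$. For $\eps>0$ this equilibrium $f^\eps$ is unique. As $\eps\to0$, $\lambda^\eps\to\lambda^0$ and every limit point of $f^\eps$ is a Nash equilibrium.
\end{theorem}
\begin{proof}
Uniqueness follows from Lemma~\ref{lem:mono}. Let $\eps>0$ and take $\lambda_\pm$ as in the definition of pacing. By Lemma~\ref{lem:gibbs}, $m_i>b_i$ on the face $\lambda_i=\lambda_-$ of the cube $[\lambda_-,\lambda_+]^n$, and $m_i<b_i$ on the opposite face. The Poincar\'e--Miranda theorem gives $\lambda^\eps$, and Lemma~\ref{lem:gibbs} gives its bounds.

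As $\eps\to0$ the $F_i^\eps$ are uniformly Lipschitz with uniform exponential tails. Along subsequences they converge uniformly, together with their means and prices. The limit $G$ is concave, and by Laplace's method the limit $f_i$ lies in the interval where $G-\lambda_ix$ is maximal. On that interval $g=\lambda_i$. Since $g$ is non-increasing, these intervals start at $0$ and leave no gaps. The limit is thus a $0$-equilibrium with means $b$.
\end{proof}

We write $G^0$ for the aggregate shared by all Nash equilibria. Recall that a profile has strong stochastic transitivity if $H(f_j,f_i)\ge\frac12$ and $H(f_l,f_j)\ge\frac12$ imply $H(f_l,f_i)\ge\max(H(f_j,f_i),H(f_l,f_j))$. The equilibria constructed in \cite{AYN} can fail this property, but the noisy ones cannot.

\begin{corollary}\label{cor:order}
Let $\eps\in(0,1]$. If $b_i=b_j$ then $f_i^\eps=f_j^\eps$. If $b_i>b_j$ then $H(f_i^\eps,f_l^\eps)>H(f_j^\eps,f_l^\eps)$ for every $l$. In particular $f^\eps$ has strong stochastic transitivity.
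\end{corollary}
\begin{proof}
The ratio $f_i^\eps/f_j^\eps$ is proportional to $e^{(\lambda_j^\eps-\lambda_i^\eps)x/\eps}$. Equal prices give equal strategies, while $\lambda_i^\eps<\lambda_j^\eps$ gives $F_i^\eps<F_j^\eps$ on $(0,\infty)$ and hence $b_i>b_j$. Now use $H(f_i,f_l)=\int(1-F_i)f_l$. Taking $l=j$ shows that the richer group is always the favorite, and transitivity follows from the displayed inequality and $H(f_i,f_j)=1-H(f_j,f_i)$.
\end{proof}

\section{The Emergence of Leagues}

Without noise, the densities obey the conservation laws $\partial_tf_i+\partial_x((g-\lambda_i)f_i)=0$, and the league boundaries $x_a$ are stationary shocks. To see why these shocks form, we introduce an imaginary player of negligible size who trains at a price $z$ of our choosing. Her faces always drift the same way relative to those of group $i$, so each can pass that group at most once. The following quantities keep count. For $z$, possibly depending on time, put
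\[
L_z=\partial_t+(g-z)\partial_x-\eps\partial_x^2,\qquad u_z=x-\sum_i\frac{k_iF_i}{\lambda_i-z},
\]
where $u_z$ is defined when $z$ differs from all prices. By \eqref{eq:train} and $L_zx=g-z$,
\begin{equation}\label{eq:key}
L_zF_i=(\lambda_i-z)f_i,\qquad L_zu_z=-z+\sum_i\frac{k_iF_i\,(\lambda_i'-z')}{(\lambda_i-z)^2}.
\end{equation}
The density $g$ has cancelled from the right side of the second identity, and everything below rests on this cancellation.

We need two estimates that are uniform in the noise. Both are proved in the appendix.

\begin{lemma}\label{lem:tail}
With $\kappa=\lambda_-/2$, we have $1-G(x,t)\le e^{-\kappa(x-r_0)}$. If $\eps$ is constant, then also $1-G(r_0+1/\lambda_-,t)\le\eps$.
\end{lemma}

\begin{lemma}\label{lem:density}
Suppose that all $|\lambda_i'|\le\rho$ on $[t-T,t]$, and let $A>0$. Then
\[
\sum_i\frac{k_if_i(x,t)}{\lambda_i(t)+A+\rho T}\le1
\]
for $x<AT-1/A$, and for all $x$ if $g(\cdot,t-T)\le A$. In particular, if all $|\lambda_i'|\le1$ on $[t-1,t]$, the choice $A=x+2$ gives $g(x,t)\le x+\lambda_++3$.
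\end{lemma}

We now trace the imaginary player backward in time. Given $(x,t)$ and a price $\zeta$, let $Y^\zeta$ solve
\[
dY_s=\big(\zeta-g(Y_s,t-s)\big)\,ds+\sqrt{2\eps}\,dB_s,\qquad Y_0=x,
\]
where $\zeta$ and $\eps$ are evaluated at time $t-s$. Let $\tau\le t$ be a stopping time that is no later than the first visit to $0$. It\^o's formula gives, for $v$ with bounded derivatives,
\begin{equation}\label{eq:ito}
v(Y_\tau,t-\tau)=v(x,t)-\int_0^\tau L_\zeta v\,ds+M_\tau,\qquad \E M_\tau=0,\quad \E M_\tau^2=\E\int_0^\tau2\eps v_x^2\,ds .
\end{equation}
When paths share the Brownian motion, the path with the lower price stays below the other.

\begin{lemma}\label{lem:dichotomy}
Fix $R,d>0$, put $T=(R+2/d+1)/d$ and let $t\ge T+1$. Suppose that throughout $[t-T-1,t]$ we have $\eps\le\bar\eps$, $|\lambda_i'|\le\rho$ and $1-F_i(R,\cdot)\le\theta$ for all $i$, and that the constant $z\ge d$ is at distance at least $d$ from every price. Put
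\[
e=\theta+C_0(\sqrt{\bar\eps}+\rho),
\]
where $C_0\ge1$ is a suitable constant depending only on $R,d,k,\lambda_\pm$. Then each $x\in[0,R]$ is at least one of the following:
\begin{enumerate}[I.]
\item low: $|u_0(x,t)|\le e$, and $F_i(x,t)\le e$ whenever $\lambda_i<z$;
\item high: $F_i(x,t)\ge1-e$ whenever $\lambda_i>z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $e<1$. Then $\rho\le1$, and Lemma~\ref{lem:density} bounds every $f_i$ on $[0,R]\times[t-T,t]$. Run the paths $Y^0,Y^z,Y^{\lambda_1},\dots,Y^{\lambda_n}$ from $(x,t)$ with one Brownian motion, stopping each when it leaves $(0,R)$ or at time $T$. Apply \eqref{eq:ito} to $u_0$ along $Y^0$, to $u_z$ along $Y^z$, and to $F_i$ along $Y^{\lambda_i}$. The squares of the $n+2$ martingale terms have total expectation $O(\bar\eps)$. We fix an outcome for which all these terms are $O(\sqrt{\bar\eps})$.

By \eqref{eq:key}, up to errors of at most $C_0(\sqrt{\bar\eps}+\rho)<1$, the functions $u_0$ and $F_i$ have the same values at both ends of their paths, while $u_z$ increases by $z\tau$. Here $\tau$ is the stopping time of $Y^z$. Since $|u_z(y,\cdot)-y|\le1/d$, we get $z\tau<R+2/d+1$. Hence $\tau<T$, and $Y^z$ has left $(0,R)$.

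If it left at $0$, so did every path with a lower price. Both $u_0$ and $F_i$ vanish at $0$, so $x$ is low. If it left at $R$, so did every path with a higher price. There $F_i\ge1-\theta$, so $x$ is high.
\end{proof}

Placing one imaginary price in each gap between the actual prices determines the whole population. Given reference prices $\bar\lambda\in[\lambda_-,\lambda_+]^n$, with classes as in section 5, write
\[
P_a(x,t)=\sum_{i\in\text{class }a}k_iF_i(x,t),\qquad \bar P_a(x)=\int_0^x\ell_a\mathbf{1}_{[x_{a-1},x_a]},\qquad\Delta=\min_{1\le a\le q}(\ell_a-\ell_{a+1}).
\]

\begin{lemma}\label{lem:profile}
Take $d=\Delta/4$ and let $R,T,t,\bar\eps,\rho,\theta,e$ be as in Lemma~\ref{lem:dichotomy}. Suppose that all $|\lambda_i-\bar\lambda_i|\le\delta\le d$ throughout $[t-T-1,t]$. Then $|P_a(x,t)-\bar P_a(x)|\le C_1(e+\delta)$ for all $a$ and $x$, where $C_1$ depends only on $\lambda_\pm$.
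\end{lemma}
\begin{proof}
Assume $e<1$. Lemma~\ref{lem:dichotomy} applies to each $z_a=(\ell_a+\ell_{a+1})/2$, and
\[
u_0(x,t)=x-\sum_cP_c(x,t)/\ell_c+O(\delta).
\]
Let $x\in[0,R]$, and suppose first that $x$ is low for some $z_a$. Take the least such $a$, so that $x$ is high for $z_{a-1}$ if $a>1$. Then $P_c=K_c-O(e)$ for $c<a$ and $P_c=O(e)$ for $c>a$. With $x'=x_{a-1}+P_a(x,t)/\ell_a$, this says that $P_c(x,t)=\bar P_c(x')+O(e)$ for every $c$. The bound on $u_0$ gives $x'=x+O(e+\delta)$, and $\bar P_c$ is $\lambda_+$-Lipschitz, so we are done.

Otherwise $x$ is high for $z_q$, which means that all $F_i(x,t)\ge1-e$. Let $x_*\in(0,x]$ be the least point with this property. Smaller points are low for $z_q$, so $|u_0(x_*,t)|\le e$ by continuity. Hence $x_*=x_q+O(e+\delta)$, and both $P_c(x,t)$ and $\bar P_c(x)$ equal $K_c-O(e+\delta)$.

Finally, $P_c(R,t)\ge K_c(1-e)$, so the case $x>R$ follows from the case $x=R$ by monotonicity.
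\end{proof}

\begin{theorem}\label{thm:leagues}
Let the prices and the noise be constant, and take $\bar\lambda=\lambda$. Put $R=r_0+1/\min_i\lambda_i$ and
\[
T_0=1+\frac4\Delta\Big(R+\frac8\Delta+1\Big).
\]
There is a constant $C$, depending only on $k$, $\lambda$ and $r_0$, such that for all $\eps\in(0,1]$ and all $t\ge T_0$,
\[
\max_a\sup_x|P_a(x,t)-\bar P_a(x)|\le C\sqrt\eps,
\]
and $H(f_i,f_j)\ge1-C\sqrt\eps$ whenever $\lambda_i<\lambda_j$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:profile} with $\rho=\delta=0$ and $\theta=\eps/\min_ik_i$, as Lemma~\ref{lem:tail} allows. If $j$ is in class $a$ and $\lambda_i<\lambda_j$, then $H(f_i,f_j)\ge(1-F_i(x_a))F_j(x_a)\ge1-C\sqrt\eps$.
\end{proof}

The leagues are thus not a slow by-product of the noise. The time $T_0$ does not depend on $\eps$, and it depends on the initial strategies only through $r_0$.

\section{Convergence of Training}

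Theorem~\ref{thm:leagues} leaves an error of order $\sqrt\eps$. To prove exact convergence at constant noise, we first show that training enforces the first equilibrium condition of \cite{AYN}, that $g$ be non-increasing.

\begin{lemma}\label{lem:concave}
Let $\eps$ be constant and suppose that all $\lambda_i'(t)\to0$. Every sequence $t_m\to\infty$ has a subsequence along which the $f_i(\cdot,t_m)$ converge locally uniformly on $[0,\infty)$. The limit of $g(\cdot,t_m)$ is non-increasing.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:density}, the drift in \eqref{eq:train} is locally bounded, uniformly for large $t$. Linear parabolic estimates \cite[Chapter IV]{LSU} then make the $f_i$ locally H\"older continuous up to the boundary, uniformly for large $t$. So we may assume that $f_i(\cdot,t_m)\to\bar f_i$ and $\lambda(t_m)\to\bar\lambda$. Put
\[
w(z,x)=1-\sum_i\frac{k_i\bar f_i(x)}{\bar\lambda_i-z},
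\]
which is the $x$-derivative of the limit $\bar u$ of $u_z(\cdot,t_m)$.

Boole's identity states that the set $\{z:w(z,x)<0\}$ has length $\bar g(x)$. Indeed, $w(\cdot,x)$ has one zero to the left of each pole, and the set consists of the intervals from each zero to that pole. Clearing denominators shows that the sum of the poles exceeds the sum of the zeros by $\sum_ik_i\bar f_i(x)$. It therefore suffices to prove, for $z\notin\{0,\bar\lambda_1,\dots,\bar\lambda_n\}$ and $x<y'$, that
\begin{equation}\label{eq:claim}
w(z,x)>0>w(z,y')\quad\text{is impossible.}
\end{equation}
For $z<0$, use Lemma~\ref{lem:density} with $A=-z$, letting first $m\to\infty$ and then $T\to\infty$. This gives $w(z,\cdot)\ge0$.

Let $z>0$ and suppose that \eqref{eq:claim} fails. Then there are $y\in(x,y')$, $c_0$ and $\delta>0$ with
\[
\bar u(x)<c_0-2\delta,\qquad\bar u(y)>c_0+2\delta,\qquad\bar u(y')<c_0-2\delta .
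\]
Put $D=2/\min_i|\bar\lambda_i-z|$. Choose $R_0>0$ with $De^{-\kappa(R_0-r_0)}\le\delta$, and then $T>0$ with $c:=c_0+zT>R_0+D$. For large $m$, relabel the time interval $[t_m-T,t_m]$ as $0\le s\le T$. On it $1/|\lambda_i-z|\le D$. Let $W$ solve $L_zW=0$ with $W(\xi,s)-\xi$ bounded and
\[
W(0,s)=zs,\qquad W(\xi,0)=\xi-\sum_i\frac{k_iF_i(\min(\xi,R_0),0)}{\lambda_i(0)-z}.
\]
By \eqref{eq:key}, Lemma~\ref{lem:tail} and the maximum principle, $|W-u_z-zs|\le\delta+o(1)$. So for large $m$, the function $W(\cdot,T)-c$ has signs $-,+,-$ at $x,y,y'$.

On the other hand, $W(\cdot,0)$ is below $c$ on $[0,R_0]$ and increasing afterwards. Also $W(R,s)>c$ for all $s$, if $R>y'$ is large. Let $W_+$ and $W_-$ be the positive and negative parts of $W-c$, and for $0\le\xi_1\le\xi_2\le\xi_3\le R$ put
\[
\Pi_2=W_+(\xi_2,s)\,W_-(\xi_3,s),\qquad\Pi_3=W_-(\xi_1,s)\,\Pi_2 .
\]
Wherever it is positive, each product solves a parabolic equation without a zeroth-order term in its two or three variables. It therefore obeys the maximum principle. Each vanishes when two of its variables coincide or when $\xi_3=R$. Moreover, $\Pi_2$ vanishes at $s=0$, and it vanishes at $\xi_2=0$ as long as $zs\le c$. Hence $\Pi_2=\Pi_3=0$ up to the time $\min(T,c/z)$. After that time $\Pi_3$ vanishes at $\xi_1=0$, so it stays zero. This contradicts the signs at time $T$.
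\end{proof}

Once $G$ is concave, every player faces a concave problem, and the constant-sum property turns this into a contraction.

\begin{theorem}\label{thm:track}
Suppose that all $\lambda_i'(t)\to0$, and that $\eps(t)$ is either a constant $\eps_\infty>0$ or tends to $\eps_\infty=0$. Every sequence $t_m\to\infty$ has a subsequence along which the prices converge to some $\bar\lambda$ and the $F_i$ converge uniformly, together with their means, to an $\eps_\infty$-equilibrium at prices $\bar\lambda$. In particular, with constant prices and constant noise, training converges to the unique $\eps$-equilibrium.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:tail} and \ref{lem:density} give a convergent subsequence, and we must identify its limit. If $\eps_\infty=0$, fix $R$ and apply Lemma~\ref{lem:profile} at the times $t_m$, with $\bar\eps,\rho,\delta\to0$. The limit of $P_a$ is within $C_1e^{-\kappa(R-r_0)}/\min_ik_i$ of $\bar P_a$. Since $C_1$ does not depend on $R$, the limit is a $0$-equilibrium.

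Now let $\eps$ be constant, and let $f^*$ be the $\eps$-equilibrium at prices $\bar\lambda$. Fix $T$ and draw a group $i$ with probability $k_i$. On $[t_m-T,t_m]$, let $X$ solve \eqref{eq:sde} with law $f_i(\cdot,t)$. Let $X^*$ be the stationary reflected diffusion with drift $g^*-\bar\lambda_i$ and law $f_i^*$, driven by the same Brownian motion. Averaged over $i$, their densities are $g$ and $g^*$. They have uniform exponential tails, so $\phi(t)=\E(X-X^*)^2$ is bounded by a constant $C$ independent of $m$ and $T$. The noise cancels in $X-X^*$, and reflection can only reduce the distance. Thus, in the integral sense and as $m\to\infty$,
\[
\phi'\le2\,\E\big[(X-X^*)\big(g(X)-g^*(X^*)\big)\big]+o(1).
\]
Write $D_G(y,x)=G(x)+g(x)(y-x)-G(y)$ for the height of a tangent above the graph. Then
\begin{align*}
(X-X^*)\big(g(X)-g^*(X^*)\big)={}&-D_G(X^*,X)-D_{G^*}(X,X^*)\\
&+\big[G(X)+G^*(X^*)-G(X^*)-G^*(X)\big].
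\end{align*}
The bracket has mean $\frac12+\frac12-1=0$ by \eqref{eq:zerosum}. By Lemma~\ref{lem:concave}, the negative part of $D_G$ tends to zero uniformly on bounded sets. By Lemma~\ref{lem:density}, $D_G$ grows at most quadratically. Hence $\E D_G(X^*,X)\ge-o(1)$, and
\[
\phi'\le-2\,\E D_{G^*}(X,X^*)+o(1).
\]
Let $\delta>0$. Since $(G^*)''<0$ and the tails are uniform, there is $\gamma>0$, independent of $m$ and $T$, such that $\phi\ge\delta$ implies $\E D_{G^*}(X,X^*)\ge\gamma$. For large $m$, $\phi$ therefore falls at rate at least $\gamma$ whenever $\phi\ge\delta$. Choosing $T>C/\gamma$ gives $\phi(t_m)\le\delta$. As $\delta$ was arbitrary, the limit is $f^*$.
\end{proof}

We can now let the prices respond to the budgets, which gives our main theorem.

\begin{theorem}\label{thm:main}
Take any finite list of group sizes and budgets and any smooth initial strategies with compact support in $(0,\infty)$, and let the prices be paced.
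\begin{enumerate}[I.]
\item If $\eps\in(0,1]$ is constant, then $\lambda(t)\to\lambda^\eps$, $f_i(\cdot,t)\to f_i^\eps$ in $L^1$, and $m_i(t)\to b_i$. After a finite time, $H(f_i,f_l)>H(f_j,f_l)$ for all $l$ whenever $b_i>b_j$. If the budgets are distinct, the population has strong stochastic transitivity from then on.
\item If $\eps(t)\to0$, at any rate, then $\lambda(t)\to\lambda^0$ and $G(\cdot,t)\to G^0$ uniformly. Each group concentrates on the interval of its Nash league, and $H(f_i,f_j)\to1$ whenever $i$ belongs to a higher league than $j$. If also $\eta(t)=(1+t)^{-\alpha}$ with $0<\alpha\le1$, then $\frac1t\int_0^tm_i\to b_i$, and every limit point of the time-averaged strategies is a Nash equilibrium with budgets $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
The means are bounded by Lemma~\ref{lem:tail}, so $\lambda_i'\to0$ and Theorem~\ref{thm:track} applies. Let $\lambda^*=\lambda^{\eps_\infty}$, which lies in $(\lambda_-,\lambda_+)^n$ by Theorem~\ref{thm:static}, and put $y_i^*=\sigma^{-1}(\lambda_i^*)$. The function
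\[
V=\sum_ik_i\int_{y_i^*}^{y_i}\big(\sigma(r)-\lambda_i^*\big)\,dr
\]
is convex in $y$, vanishes at $y^*$ and is positive elsewhere. Along the training,
\[
V'=\eta(t)S(t),\qquad S(t)=\sum_ik_i(\lambda_i-\lambda_i^*)(m_i-b_i).
\]
We claim that for each $\delta>0$ there is $\gamma>0$ such that, for large $t$, $V\ge\delta$ implies $S\le-\gamma$. If not, there are $t_m\to\infty$ with $V(t_m)\ge\delta$ and $S(t_m)\ge-1/m$. By Theorem~\ref{thm:track}, a subsequence converges to an $\eps_\infty$-equilibrium for which $S\ge0$. Its prices are $\lambda^*$ by Lemma~\ref{lem:mono}. Then $y(t_m)\to y^*$ and $V(t_m)\to0$ along this subsequence, a contradiction.

Since $\int\eta=\infty$, the claim gives $V\to0$, so $\lambda(t)\to\lambda^*$. By Theorem~\ref{thm:track}, every limit point of the strategies is an $\eps_\infty$-equilibrium at prices $\lambda^*$. For $\eps_\infty>0$ there is only one. Lemma~\ref{lem:concave} and Scheff\'e's lemma then give convergence in $L^1$, and the strict inequalities of Corollary~\ref{cor:order} hold for large $t$. This proves I.

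For $\eps_\infty=0$ we get $P_a\to\bar P_a$ for the classes of $\lambda^0$, which gives the statements about $G$ and the leagues. Finally, for $\eta=(1+t)^{-\alpha}$, integration by parts and $y\to y^*$ give
\[
\int_0^t(m_i-b_i)\,ds=\int_0^t\frac{(y_i-y_i^*)'}{\eta}\,ds=o\big(1/\eta(t)\big)=o(t).
\]
Limit points of the time averages are thus $0$-equilibria with means $b$.
\end{proof}

\section{Non-Transitivity Inside a League}

Part I of Theorem~\ref{thm:main} removes cycles between groups with distinct budgets and drives groups with equal budgets to a tie. Part II says nothing about cycles inside a league. The following theorem suggests why: at fixed prices, it is the noise that erodes them, and it works slowly.

\begin{theorem}\label{thm:cycles}
Let the prices and the noise be constant, let $\lambda_i=\lambda_j$, and write $h(t)=H(f_i(\cdot,t),f_j(\cdot,t))$. For all $t>0$,
\[
|h(t)-h(0)|\le C'\sqrt{\eps t}\qquad\text{and}\qquad\big|h(t)-\tfrac12\big|\le C\Big(\eps+\frac1{\eps t}\Big).
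\]
Here $C$ depends only on $k$, $\lambda$ and $r_0$, and $C'$ only on $k$, $\lambda$ and $\sup g(\cdot,0)$.
\end{theorem}
\begin{proof}
Let $\ell$ be the common price. By \eqref{eq:key}, $F_i$ and $F_j$ are martingales along $Y^\ell$.

For the first bound, Lemma~\ref{lem:density} with $A=\sup g(\cdot,0)$ bounds $f_i$ and $f_j$ by a constant $M$ for all time. Start $Y^\ell$ from $(x,t)$ and stop it at $0$ or at time $t$. By \eqref{eq:ito}, for some outcome both martingales change by at most $\delta=2M\sqrt{\eps t}$. Let $\Gamma_t$ be the monotone curve $x\mapsto(F_i(x,t),F_j(x,t))$ in the unit square. The stopped value of the pair lies on $\Gamma_0$, so each point of $\Gamma_t$ is within $\delta$, in each coordinate, of a point of $\Gamma_0$. Thus $\Gamma_t$ lies between the translates of $\Gamma_0$ by $\pm(\delta,-\delta)$. Since $h(t)$ is the area under $\Gamma_t$, we get $|h(t)-h(0)|\le2\delta$.

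For the second bound, take $R$ and $\Delta$ as in Theorem~\ref{thm:leagues} and $x\in[0,R]$. Let $\tau$ be the smaller of $t$ and the exit time of $Y^\ell$ from $(0,R)$. Apply \eqref{eq:ito} to each $F_l$. If $\lambda_l\ne\ell$, taking expectations gives $\E\int_0^\tau f_l\,ds\le1/\Delta$. If $\lambda_l=\ell$, taking variances gives $2\eps\,\E\int_0^\tau f_l^2\,ds\le1$, so $\E\int_0^\tau f_l\,ds\le\sqrt{\E\tau/(2\eps)}$. Hence
\[
\ell\,\E\tau=\E Y_\tau-x+\E\int_0^\tau g\,ds\le R+\frac1\Delta+\sqrt{\frac{\E\tau}{2\eps}},
\]
and so $\E\tau\le C/\eps$. The martingale $F_i-F_j$ vanishes at $0$, is $O(\eps)$ at $R$ by Lemma~\ref{lem:tail}, and is at most $1$ in absolute value. Therefore
\[
|F_i-F_j|(x,t)\le C\eps+\mathbb{P}(\tau=t)\le C\eps+C/(\eps t).
\]
For $x>R$ this holds by Lemma~\ref{lem:tail}. To finish, note that $h-\frac12=\int(F_j-F_i)f_i\,dx$.
\end{proof}

For example, suppose that three groups with a common price start as smoothed non-transitive dice, in a population that also contains groups with other prices. For small $\eps$, the population has separated into leagues by the time $T_0$, and the cycle is almost untouched. It survives until a time of order $1/\eps$, and at times much larger than this its margins are negligible.

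\section{Conclusion and Future Work}

Nash equilibrium in the Population Lotto Game explains leagues but permits cycles. Training explains more. With slowly adjusted prices and any constant noise $\eps\in(0,1]$, it takes every smooth compactly supported starting profile to a single hierarchy, which approaches the set of Nash equilibria as $\eps\to0$. The fixed-price results also suggest where to look for cycles in data: among closely matched competitors, and in games that are young relative to the time $1/\eps$.

Several questions remain. Our players meet their budgets in the limit or on average, and we have not treated the projected dynamics in which budgets hold at every instant. Nor do we have a rate of convergence for paced prices. The time $T_0$ grows as the gaps between prices shrink, so a continuum of budgets needs a further idea. Finally, the cancellation in \eqref{eq:key} uses the fact that all players face the same opponents. Whether training settles when matches are restricted to a network, a setting proposed in \cite{AYN}, is not addressed here.

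\section*{Appendix}

\subsection*{Existence of the Solution}
Write \eqref{eq:train} by Duhamel's formula with the Dirichlet heat kernel. The terms $(g-\lambda_i)f_i$ and the means $m_i$ are locally Lipschitz in the norm $\max_i\sup_xe^x(|1-F_i|+|f_i|)$, and the kernel gains one derivative at the integrable cost $t^{-1/2}$. The contraction mapping theorem gives a unique local solution in this space, with prescribed or paced prices. The data vanish near $0$, so by Schauder estimates \cite[Chapter IV]{LSU} the solution is classical, with $\partial_xf_i$ bounded on compact time intervals. Each $f_i$ solves the linear Fokker--Planck equation of \eqref{eq:sde}, so it remains a probability density.

The solution continues as long as $g$ is bounded, because \eqref{eq:train} is then a linear equation with bounded coefficients. The two proofs below apply on any interval of existence. Lemma~\ref{lem:tail} bounds the means, and hence the derivatives of paced prices. Lemma~\ref{lem:density} with $A=\sup g(\cdot,0)$ then bounds $g$ on every finite interval.

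\subsection*{Proof of Lemma~\ref{lem:tail}}
Summing \eqref{eq:train} shows that $N=1-G$ satisfies
\[
N_t=\eps N_{xx}+g^2-\sum_ik_i\lambda_if_i\le\eps N_{xx}+N_x^2+\lambda_-N_x .
\]
On $x\ge r_0$, the function $h=e^{-\kappa(x-r_0)}$ satisfies
\[
\eps h''+h'^2+\lambda_-h'=\kappa h(\eps\kappa+\kappa h-\lambda_-)\le0 .
\]
For constant $\eps$, the function $h=\eps\log\big(1+e^{(1-\lambda_-(x-r_0))/\eps}\big)$ makes the same expression zero. In both cases $N\le h$ at $t=0$ and at $x=r_0$, so $N\le h$ by comparison. The second function equals $\eps\log2$ at $x=r_0+1/\lambda_-$. \qed

\subsection*{Proof of Lemma~\ref{lem:density}}
Relabel the time interval as $0\le s\le T$, and put $z(s)=-A-\rho s$ and $W=u_{z(s)}-As$. We must show that $W_x(x,T)\ge0$. By \eqref{eq:key},
\[
Q:=L_zW=\rho s+\sum_i\frac{k_iF_i\,(\lambda_i'+\rho)}{(\lambda_i-z)^2}
\]
is non-negative and non-decreasing in $x$. Take $c=-1/A$ for the first assertion, so that $W(\cdot,0)\ge c$. Take $c=\infty$ for the second, where $W(\cdot,0)$ is non-decreasing. We claim that
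\begin{equation}\label{eq:doubling}
W(y,s)\ge\min\big(W(x,s),c\big)\qquad\text{for }0\le x\le y .
\end{equation}
This holds at $s=0$. It holds at $x=0$ by the minimum principle, since $Q\ge0$ and $W(0,s)=-As$ is decreasing.

If it fails, then $Z=\min(W(x,s),c)-W(y,s)-\delta s$ has a positive supremum for some $\delta>0$. The supremum is attained, because $W(x,s)-W(y,s)\le x-y+(1-G(x,s))/A$ and Lemma~\ref{lem:tail} applies. At a maximum we may take $x$ to maximize $W(\cdot,s)$ on $[0,y]$. Since $Z>0$, we have $s>0$ and $0<x<y$. So $x$ is a local maximum of $W(\cdot,s)$ and $y$ is a local minimum, which gives
\[
W_s(x,s)\le Q(x,s)\le Q(y,s)\le W_s(y,s),\qquad W_s(y,s)\ge0 .
\]
The left derivative of $Z$ in $s$ is then at most $\max(W_s(x,s),0)-W_s(y,s)-\delta<0$. This is impossible at a maximum, and \eqref{eq:doubling} follows.

For $c=\infty$ we are done. For $c=-1/A$ and $x<AT-1/A$ we have $W(x,T)\le x-AT<c$, so \eqref{eq:doubling} gives $W_x(x,T)\ge0$. \qed

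\end{document}
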